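# Sharp computational limits for synchronization with large random frequencies, assuming Learning With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In angular synchronization one estimates $n$ phases from noisy pairwise measurements on several Fourier modes. Perry, Wein, Bandeira and Moitra conjectured that efficient recovery requires a signal-to-noise ratio $\lambda>1$ on some mode. We study the case where the modes are the frequency $1$ and $K$ random frequencies from $\{1,\dots,L\}$, given as part of the input, with $L$ growing sufficiently fast in $n$. Assuming that Learning With Errors (LWE) is hard, we prove the threshold $\lambda=1$ and determine the optimal polynomial-time mean squared error at every $\lambda$. It equals the Bayes error for a single frequency, although exhaustive search has vanishing error at every $\lambda>0$ once $K\gg\log L$. Standard LWE, which follows from the worst-case quantum hardness of lattice problems, allows $\log L=n^\varepsilon$. Exponential hardness of LWE allows $\log L=(\log n)^{1+\varepsilon}$, which is nearly best possible for $\lambda>1$. The main tool is unconditional: a noisy copy of a vector at constant signal-to-noise ratio $\gamma>\lambda^2+2\lambda$ can be efficiently converted into a spiked Wigner matrix with the same spike, and this constant is optimal. The conjecture for a fixed list of frequencies remains open.

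## 1 Introduction

Many estimation problems appear to have a sharp computational threshold, on one side of which a simple algorithm works and on the other side of which only exhaustive search does. Synchronization is a basic example. In the angular version [Sin11], one must recover unit complex numbers $x_1,\dots,x_n$ from noisy measurements of the ratios $x_u\bar x_v$. Perry, Wein, Bandeira and Moitra [PWBM18] studied a model with one measurement matrix for each frequency $k$ in a list:
$$\frac{\lambda}{n}\,x^k(x^k)^*+\frac1{\sqrt n}W .$$
Here $x^k$ is the entrywise power, and the noise matrices $W$ are independent and Gaussian. They designed an approximate message passing (AMP) algorithm that couples the frequencies, and their heuristic analysis places its threshold at $\lambda=1$. Inefficient estimators can work below this value. They conjectured that efficient ones cannot.

The evidence for conjectures of this kind comes mostly from restricted models of computation. Low-degree evidence for multi-frequency synchronization is given in [KBK24, Li26]. For rank-one matrix estimation, AMP is optimal among first-order methods [CMW20] and among low-degree polynomials [MW25, FJSW26].

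Reductions apply to all efficient algorithms, but they tend to lose constants. There are extensive reductions between planted problems [BR13, BBH18, BH25], yet Nagda and Wein [NW26] point out that those for the spiked Wigner model stop short of $\lambda=1$. Worst-case lattice assumptions imply hardness of learning Gaussian mixtures [BRST21, GVV22]. We know of no earlier derivation from such assumptions of an exact threshold or error curve for synchronization.

In this paper we derive both, for lists of large random frequencies. Let $1-q(\lambda)^2$ be the limiting Bayes error when only one frequency is observed; here $q(\lambda)=0$ exactly when $\lambda\le1$. Suppose that $K\gg\log L$ further frequencies are drawn from $\{1,\dots,L\}$, where $\log L=n^\varepsilon$. The optimal limiting errors are then as follows, with $1$ denoting the trivial error.

| | $0<\lambda\le1$ | $\lambda>1$ |
|---|---|---|
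| unbounded time | $0$ | $0$ |
| polynomial time, assuming LWE | $1$ | $1-q(\lambda)^2$ |

Thus the additional channels determine the signal almost exactly, but they do not lower the limiting error of the best efficient estimator. A variant of AMP that reads a single channel is optimal among all polynomial-time algorithms.

If LWE is exponentially hard, the same table holds with $\log L=(\log n)^{1+\varepsilon}$ and $K=(\log n)^{1+2\varepsilon}$. This is close to the true boundary, since for $\log L=O(\log n)$ and $\lambda>1$ the channels can be combined efficiently.

These results come from a reduction that applies to every list of frequencies. Any algorithm that improves on the single-frequency error yields an efficient test for the single-vertex problem that AMP solves in its nonlinear step, at a constant signal-to-noise ratio.

Our approach has an important limitation. The conjecture of [PWBM18] concerns a list that stays fixed as $n\to\infty$. For such a list the single-vertex problem is easy, and our reduction gives no hardness. We prove the conjectured threshold only for the growing lists described above.

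The paper is organized as follows. Section 2 explains the ideas, and Section 3 states the model and results. Section 4 converts per-vertex measurements into pairwise ones. Sections 5 and 6 use this to prove hardness. Section 7 gives the matching algorithms.

## 2 Intuition: the nonlinear step as a decoding problem

### 2.1 The scalar problem

Write $e(t)=\exp(2\pi i t)$. The matrix–vector products in AMP give each vertex a noisy value of $e(k\theta)$ for every frequency $k$ in the list, where $\theta$ is the angle at that vertex. The frequencies interact only in the next step, which computes the posterior of $\theta$ from these values.

For small frequencies this step is a routine numerical integral. For large random frequencies it is a noisy version of the hidden number problem [BV96], which is a one-dimensional form of LWE [BLPRS13]. One then expects the noisy values to be indistinguishable from noisy values of independent phases.

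### 2.2 Why the constant is exact

Suppose that the measurement matrices can be built efficiently from such per-vertex values. Then an efficient estimator performs equally well whether the spikes in different channels are powers of one vector or are independent. If they are independent, the extra channels carry no information, and the Bayes error for one frequency is a lower bound.

Transferring an information-theoretic bound through pseudorandomness is a standard cryptographic argument. It gives an exact answer here because $U(1)$ synchronization with one frequency has no computational gap.

### 2.3 Building a matrix from a vector

The obvious construction substitutes the noisy vector for $x$ in the formula for the matrix. The resulting error bound is useful only when the noise is polynomially small in $n$. At that precision, lattice reduction solves the hidden number problem whenever $\log L\ll\log^2n$ [BV96]. To approach polynomial $L$, we need to tolerate much more noise.

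We therefore run the experiment backwards. The likelihood of the matrix is the exponential of a quadratic form in $x$. The Hubbard–Stratonovich transformation (see e.g. [BB19]) adds an auxiliary Gaussian vector that makes the joint log-likelihood linear in $x$. This vector is then a sufficient statistic, so the matrix can be sampled from it without knowing $x$.

The norm of the auxiliary vector has the wrong distribution. We correct it by making further Gaussian observations, as in stochastic localization [Eld13], and stopping when the norm is right. This uses the classical fact that the direction of a drifted Brownian motion, given its radial part, has a von Mises–Fisher law [RP81].

## 3 Model and main results

### 3.1 Gaussian observation model

Throughout, $z$ denotes a standard complex Gaussian scalar or vector, with $\mathbb E|z_u|^2=1$. A GUE matrix $W$ is Hermitian with density proportional to $\exp(-\|W\|_F^2/2)$. Angles lie in $\mathbb T=\mathbb R/\mathbb Z$.

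A *list* is a tuple of positive integers $(k_0,\dots,k_K)$ with $k_0=1$ and $K\ge1$. In a *random list*, $k_1,\dots,k_K$ are independent and uniform on $\{1,\dots,L\}$. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $\mathbb T$, and put $x_u=e(\theta_u)$. An estimator receives the list and the matrices
$$Y_j=\frac\lambda n\,x^{k_j}(x^{k_j})^*+\frac1{\sqrt n}W_j,\qquad 0\le j\le K,$$
where the $W_j$ are independent GUE matrices. If it outputs $\hat X$, its error on channel $j$ is
$$\mathrm{err}_j=n^{-2}\,\mathbb E\,\|\hat X-x^{k_j}(x^{k_j})^*\|_F^2 .$$
The zero estimator has error $1$. We consider $j\in\{0,1\}$. The case $j=0$ asks for the relative phases themselves, and by relabeling, $j=1$ stands for any other channel chosen in advance.

The constants $\lambda,\gamma>0$ are fixed. The number of frequencies and their bit lengths are at most polynomial in $n$, and all parameters are computable in polynomial time. "Efficient" means randomized time $\mathrm{poly}(n)$. Real numbers are handled to polynomially many bits, and we suppress the negligible rounding errors.

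### 3.2 One frequency

Let $\xi$ be a uniform unit complex number and let $h=\gamma\xi+\sqrt\gamma z$. Then
$$\mathbb E[\xi\mid h]=\eta(h):=\frac h{|h|}\,\frac{I_1(2|h|)}{I_0(2|h|)},$$
where $I_0,I_1$ are modified Bessel functions. The function $\eta$ is bounded and Lipschitz. Put
$$F(\gamma)=\mathbb E|\eta(h)|^2=\mathbb E[\bar\xi\,\eta(h)].$$
This function is continuous and nondecreasing, and $F(\gamma)=\gamma+O(\gamma^2)$ near zero. Let $q(\lambda)$ be the largest solution of the state evolution equation $q=F(\lambda^2q)$.

We use the following theorem of Yang, Wee and Fan, stated in our normalization. It confirms a prediction of [JMR16].

**Fact 1** ([YWF24]). *If $\lambda\le1$ then $q(\lambda)=0$. If $\lambda>1$ then $q(\lambda)$ is the unique positive solution. Given $Y_0$ alone, the minimum of $\mathrm{err}_0$ over all estimators tends to $1-q(\lambda)^2$.*

### 3.3 Learning With Errors

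In dimension $m$, let $p$ be the least prime exceeding $m^6$, and let $\tau=m/p$. An *LWE sample with secret $s$* is a pair $(a,b)$ with $a$ uniform in $(\mathbb Z/p)^m$ and
$$b=\langle a,s\rangle/p+\mathcal N(0,\tau^2)\pmod 1 .$$
In a *uniform sample*, $b$ is instead uniform on $\mathbb T$ and independent of $a$. Let $m=m(n)$ satisfy $m/\log n\to\infty$.

**Assumption LWE($m$).** *No $\mathrm{poly}(n)$-time algorithm distinguishes a source of LWE samples with a uniformly random secret from a source of uniform samples, with advantage at least $1/2$ for infinitely many $n$.*

For $m=\lceil n^\varepsilon\rceil$ this is the standard assumption. By Regev's theorem [Reg09], it holds unless the lattice problem GapSVP in dimension $m$, with approximation factor $\tilde O(m^6)$, has a polynomial-time quantum algorithm in the worst case for infinitely many $m$.

The best known algorithms for these LWE parameters take time $2^{\Theta(m)}$. If exponential time is necessary, then LWE($m$) holds for every $m\gg\log n$.

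### 3.4 Results

**Theorem 2.** *Fix $\lambda>0$ and $j\in\{0,1\}$. Consider a random list with $L\ge m^{21m}$, where $m/\log n\to\infty$.*

*(a) Assuming LWE($m$), every efficient estimator has $\liminf\mathrm{err}_j\ge1-q(\lambda)^2$.*

*(b) For every $\varepsilon>0$, some efficient estimator that reads only $Y_j$ has $\limsup\mathrm{err}_j\le1-q(\lambda)^2+\varepsilon$.*

*(c) If $K/\log L\to\infty$, an exhaustive search estimator has $\mathrm{err}_j\to0$.*

The two regimes in the introduction correspond to $m\approx n^{\varepsilon/2}$ and $m\approx(\log n)^{1+\varepsilon/2}$. For $\lambda>1$, part (a) cannot be extended to polynomial $L$.

**Proposition 3.** *Fix $\lambda>1$. For a random list with $L\to\infty$ and $K/\log L\to\infty$, some estimator running in time $\mathrm{poly}(n,L)$ has $\mathrm{err}_0\to0$.*

Part (a) follows from a statement about arbitrary lists. The *coupled* and *decoupled* scalar observations are, respectively,
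$$\big(\sqrt\gamma\,e(k_j\theta)+z_j\big)_{j=0}^K\qquad\text{and}\qquad\big(\sqrt\gamma\,e(\theta^{(j)})+z_j\big)_{j=0}^K ,$$
where $\theta,\theta^{(0)},\dots,\theta^{(K)}$ are independent uniform angles. Call a distribution on lists *$\gamma$-pseudorandom* if every efficient test that is given the list distinguishes these two observations with advantage $n^{-\omega(1)}$.

**Theorem 4.** *Suppose a distribution on lists is $\gamma$-pseudorandom for some $\gamma>\lambda^2+2\lambda$. Then for $j\in\{0,1\}$, every efficient estimator has $\liminf\mathrm{err}_j\ge1-q(\lambda)^2$.*

This rests in turn on an unconditional simulation result. Let $P_x$ be the law of $\frac\lambda nxx^*+W/\sqrt n$.

**Theorem 5.** *Fix $\gamma>\lambda^2+2\lambda$ and $A>0$. There is an efficient algorithm with the following property for all large $n$. For every $x\in\mathbb C^n$ with $\|x\|^2=n$, its output on input $\sqrt\gamma x+z$ is within total variation distance $n^{-A}$ of $P_x$.*

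Appendix A shows that the constant $\lambda^2+2\lambda$ in Theorem 5 cannot be lowered, even with unbounded time.

## 4 Pairwise measurements from per-vertex measurements

In this section we prove Theorem 5. Fix a constant $c$ with $2\lambda<c<\gamma-\lambda^2$, and set $\delta=n^{-2A-4}$. For a Hermitian matrix $Y$, write $B=\lambda Y+cI$.

The spike is positive semidefinite and $c/\lambda>2$, so the standard tail bound for $\|W\|$ gives
$$P_x(B\succ0)=1-e^{-\Omega(n)}.\tag{1}$$
By unitary invariance, this probability is the same for all $x$ with $\|x\|^2=n$.

### 4.1 An auxiliary experiment

For $\|x\|^2=n$ and $R>0$, the experiment $\mathsf E(x,R)$ runs as follows.

1. Draw $Y$ from $P_x$ conditioned on $B\succ0$.
2. Set $h_0=Bx+B^{1/2}z_0$.
3. While $\|h_i\|<R$, set $h_{i+1}=h_i+\delta x+\sqrt\delta\,z_{i+1}$.
4. Return $Y$ and the final vector $h=h_T$.

**Lemma 6.** *The law of $(Y,h)$ is $\exp(2\,\mathrm{Re}\,x^*h)\,\nu_R(dY,dh)$, where the measure $\nu_R$ does not depend on $x$ and is invariant under $(Y,h)\mapsto(UYU^*,Uh)$ for unitary $U$.*

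*Proof.* We compute the likelihood ratio of the whole trajectory against the same experiment run with $x=0$. Both experiments stop almost surely.

Step 1 contributes $\exp(\lambda x^*Yx)$ times a constant independent of $x$. Step 2 contributes
$$\exp(2\,\mathrm{Re}\,x^*h_0-x^*Bx)=\exp(2\,\mathrm{Re}\,x^*h_0-\lambda x^*Yx-cn).$$
Each move in step 3 contributes $\exp(2\,\mathrm{Re}\,x^*(h_{i+1}-h_i)-\delta n)$.

The quadratic terms cancel, so the product is $\exp(2\,\mathrm{Re}\,x^*h)$ times a factor that depends on the trajectory only through $T$ and does not depend on $x$. The experiment with $x=0$ is unitarily invariant, and so is $T$. Absorbing this factor into its law and integrating out the intermediate steps gives $\nu_R$. $\square$

Let $V_{x,r}$ be the distribution on unit vectors $w\in\mathbb C^n$ with density proportional to $\exp(2r\,\mathrm{Re}\,x^*w)$. Lemma 6 has three consequences.

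- The law $\mu_R$ of $\|h\|$ does not depend on $x$.
- Given $\|h\|=r$, the direction of $h$ has law $V_{x,r}$.
- Given $h$, the law $\Pi_R(\cdot\mid h)$ of $Y$ does not depend on $x$. It can be chosen so that $\Pi_R(\cdot\mid Uh)$ is its image under conjugation by $U$.

In particular,
$$P_x(\,\cdot\mid B\succ0)=\iint\Pi_R(\cdot\mid rw)\,V_{x,r}(dw)\,\mu_R(dr).\tag{2}$$

### 4.2 The simulation algorithm

**Algorithm** (input $y=\sqrt\gamma x+z$).

1. Put $R=\sqrt\gamma\|y\|$ and $w=y/\|y\|$.
2. Run $\mathsf E(\mathbf 1,R)$, where $\mathbf 1$ is the all-ones vector, to obtain $(Y',h')$.
3. Using only $h'$ and $w$, choose a unitary $U$ with $Uh'=\|h'\|w$.
4. Output $UY'U^*$.

*Proof of Theorem 5.* Condition on $R$. Then $w$ has law $V_{x,R}$ and is independent of $(Y',h')$. Given $w$ and $h'$, the output has law $\Pi_R(\cdot\mid\|h'\|w)$. Its law given $R$ is therefore
$$\iint\Pi_R(\cdot\mid rw)\,V_{x,R}(dw)\,\mu_R(dr).$$
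This differs from (2) only in having $V_{x,R}$ in place of $V_{x,r}$.

The log-ratio of these two densities is at most $4\sqrt n\,|r-R|$ in absolute value, and this also bounds their total variation distance. By (1), the output is therefore within distance
$$e^{-\Omega(n)}+\mathbb E\min\{1,\,4\sqrt n\,(\|h'\|-R)\}\tag{3}$$
of $P_x$.

It remains to bound the overshoot. Put $\gamma_0=\lambda^2+c$, so that $\gamma_0<\gamma$. In the auxiliary experiment,
$$B\mathbf 1=\gamma_0\mathbf 1+\lambda W\mathbf 1/\sqrt n .$$
By Gaussian concentration, each of the following holds up to any fixed additive error, with probability $1-e^{-\Omega(n)}$:
$$\frac{\|B\mathbf 1\|^2}n\approx\gamma_0^2+\lambda^2,\qquad\frac{z_0^*Bz_0}n\approx c,\qquad\frac{(B\mathbf 1)^*B^{1/2}z_0}n\approx0,\qquad\frac{R^2}n\approx\gamma^2+\gamma .$$
Hence $\|h_0\|^2/n\approx\gamma_0^2+\gamma_0$, and the walk starts inside the ball of radius $R$.

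With the same probability, the drift carries the walk out of the ball within $\lceil(\gamma+2)/\delta\rceil$ moves, and each of these moves has length at most $3\sqrt{\delta n}$. On this event $\|h'\|-R\le3\sqrt{\delta n}$. So (3) is at most $12n\sqrt\delta+e^{-\Omega(n)}$.

To guarantee polynomial time, abort if the first draw of $Y'$ has $B\not\succ0$ or if the walk takes more moves than this. That adds $e^{-\Omega(n)}$ to the error, and the total is at most $n^{-A}$ for large $n$. $\square$

## 5 Hardness from the scalar problem

*Proof of Theorem 4.* Suppose an efficient estimator has $\mathrm{err}_j\le1-q(\lambda)^2-\varepsilon$ for infinitely many $n$. Projecting its entries onto the unit disk does not increase the error, so we assume that they lie in the disk.

Consider an $n\times(K+1)$ array whose rows are scalar observations, independent given the list. Column $l$ has the form $y_l=\sqrt\gamma\,x^{(l)}+z$, where $x^{(l)}$ has unit-modulus entries. If all rows are coupled, then $x^{(l)}=x^{k_l}$. If all rows are decoupled, the $x^{(l)}$ are independent uniform phase vectors, independent of the list. We build a statistic that separates these two cases.

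Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1>\lambda^2+2\lambda$ and $\gamma_2>0$. Using fresh noise $z'$ for each column, set
$$y_l'=\frac{\sqrt{\gamma_1}\,y_l+\sqrt{\gamma_2}\,z'}{\sqrt\gamma},\qquad y_l''=\frac{\sqrt{\gamma_2}\,y_l-\sqrt{\gamma_1}\,z'}{\sqrt\gamma}.$$
These are conditionally independent observations of $x^{(l)}$ at signal-to-noise ratios $\gamma_1$ and $\gamma_2$.

Apply Theorem 5 to every $y_l'$, choosing $A$ so that $(K+1)n^{-A}\to0$. Run the estimator on the list and the resulting matrices to obtain $\hat X$, and compute
$$S=n^{-2}\Big(\frac2{\gamma_2}\,\mathrm{Re}\,(y_j'')^*\hat Xy_j''-\|\hat X\|_F^2\Big).$$
The noise in $y_j''$ is independent of $(\hat X,x^{(j)})$, and $|\mathrm{Tr}\,\hat X|\le n$. Therefore
$$\mathbb ES=1-n^{-2}\,\mathbb E\|\hat X-x^{(j)}(x^{(j)})^*\|_F^2+O(1/n).$$

If all rows are coupled, the joint law of the list, spikes and matrices is within $o(1)$ of the synchronization model. Hence $\mathbb ES\ge q(\lambda)^2+\varepsilon-o(1)$ along our sequence of $n$.

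If all rows are decoupled, this joint law is within $o(1)$ of a model in which only the $j$th matrix depends on $x^{(j)}$. Fact 1 then gives $\mathbb ES\le q(\lambda)^2+o(1)$.

We have $|S|\le1+2\|y_j''\|^2/(\gamma_2n)$. So clipping $S$ to $[-C,C]$, for a large constant $C$, changes these expectations by $o(1)$. Accept with probability $(S+C)/2C$ after clipping. This distinguishes the two arrays with advantage $\Omega(1)$.

Finally, suppose we are given a list and a single scalar observation. Place it in a uniformly random row $u$. Fill the earlier rows with fresh coupled observations and the later rows with fresh decoupled ones, and run the test above. The differences in acceptance probability telescope over $u$, so the advantage is $\Omega(1/n)$. This contradicts $\gamma$-pseudorandomness. $\square$

## 6 The scalar problem and LWE

Theorem 2(a) follows from Theorem 4 and the next proposition.

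**Proposition 7.** *Assume LWE($m$), and let $L\ge m^{21m}$. Then the random list is $\gamma$-pseudorandom for every fixed $\gamma$.*

### 6.1 Converting one sample

The first half of the following proof is the modulus–dimension tradeoff of Brakerski, Langlois, Peikert, Regev and Stehlé [BLPRS13], which we reprove in the form we need. The second half changes the noise distribution by deconvolution, in the spirit of [LBP24].

**Lemma 8.** *Fix $\gamma$ and let $L\ge m^{21m}$. There is an efficient procedure that maps an integer $H\in[0,m^5]$ and a pair $(a,b)$ to a pair $(k,y)$, with the following guarantees for large $m$. Each holds up to total variation distance $e^{-m}$.*

*(i) Suppose $(a,b)$ is an LWE sample with secret $s\in\mathbb Z^m$, where $\|s\|_\infty\le m^2$ and $\|s\|^2=H$. Then $k$ is uniform on $\{1,\dots,L\}$ and*
$$y=\sqrt\gamma\,e(kt)+z,\qquad\text{where }t=\sum_{i=1}^ms_i\,p^{-m-i}.$$

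*(ii) Suppose $(a,b)$ is a uniform sample. Then for every $H$, $k$ is uniform and $y=\sqrt\gamma\,e(\theta')+z$ with an independent uniform angle $\theta'$.*

*Proof.* **The frequency.** We construct $N=\sum_{l=1}^{2m}d_l\,p^{l-1}$ one base-$p$ digit at a time. Choose $d_1,\dots,d_m$ uniformly. For $1\le i\le m$, the fractional part of $N/p^{m+i}$ is $d_{m+i}/p+c_i$, where $c_i$ depends only on the earlier digits. Draw $\delta_i$ from $c_i+\frac1p\mathbb Z$ with weights proportional to $\exp(-\delta_i^2/2\tau^2)$, and choose $d_{m+i}$ so that
$$N/p^{m+i}=a_i/p+\delta_i\pmod1.\tag{4}$$

Since $a_i$ is uniform, $d_{m+i}$ is uniform and independent of $\delta_i$ and of all earlier choices. Hence $N$ is uniform. Given $N$, the $\delta_i$ are independent and have the stated discrete Gaussian laws.

Choose $k$ uniformly among the integers in $\{1,\dots,L\}$ that are congruent to $N$ modulo $p^{2m}$. Since $p\le m^7$, we have $L\ge p^{3m}$, so $k$ is within distance $p^{-m}$ of uniform.

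In case (i), $p^{2m}t$ is an integer, and (4) gives
$$b=kt+\zeta\pmod1,\qquad\zeta=\mathcal N(0,\tau^2)-\sum_is_i\delta_i .$$
Put $\sigma^2=\tau^2(1+H)$, so that $\sigma^2\le2m^{-5}$. Because $\tau p=m$, Poisson summation gives
$$\mathbb E[e(\omega\delta_i)\mid k]=\exp(-2\pi^2\tau^2\omega^2)+O(e^{-m^2})\qquad\text{for }|\omega|\le p/2 .$$
If $|\ell|\le m^2$, then $|\ell s_i|\le m^4\le p/2$. Thus
$$\mathbb E[e(\ell\zeta)\mid k]=\exp(-2\pi^2\sigma^2\ell^2)+O(me^{-m^2})\qquad\text{for }|\ell|\le m^2.\tag{5}$$

**The noise.** In polar coordinates, $\sqrt\gamma+z=r\,e(\phi)$. Given $r$, the angle $\phi$ has density
$$f(\phi)\propto\exp(\beta\cos2\pi\phi),\qquad\beta=2\sqrt\gamma\,r .$$
Draw $r$ with this marginal law. The event $\beta>m$ has probability $e^{-\Omega(m^2)}$, and on it we output $y=r\,e(b)$. Otherwise, let $G$ be a real standard Gaussian and define
$$g(\phi)=\mathbb E\big[f(\phi+i\sigma G)\ \big|\ |G|\le m\big],$$
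using the entire extension of $f$.

The function $g$ is real by the symmetry of $G$, and it integrates to $1$ by a contour shift. Since $\beta\sigma m=O(m^{-1/2})$, we have $g/f=1+o(1)$ uniformly. So $g$ is a probability density, and it can be sampled by rejection. Draw $\varphi\sim g$ and output $y=r\,e(b+\varphi)$.

In case (ii), the angle of $y$ is uniform and independent of $(k,r)$, as required.

In case (i), it suffices to show that $\zeta+\varphi$ has density close to $f$, given $(k,r)$. Write $\hat f(\ell)=\int_{\mathbb T}f(\phi)e(\ell\phi)\,d\phi$. A contour shift gives
$$\hat g(\ell)=\hat f(\ell)\,\mathbb E\big[e^{2\pi\ell\sigma G}\ \big|\ |G|\le m\big]=\hat f(\ell)\,e^{2\pi^2\sigma^2\ell^2}\,\frac{\Pr(|G+2\pi\ell\sigma|\le m)}{\Pr(|G|\le m)}.\tag{6}$$
For $|\ell|\le m^2$ we have $\ell\sigma=o(1)$. Multiplying (5) by (6) shows that the $\ell$th Fourier coefficient of $\zeta+\varphi$ is $\hat f(\ell)+O(e^{-m^2/3})$.

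For larger $|\ell|$, shifting the contour by $\pm i/(2\pi)$ gives $|\hat f(\ell)|\le e^{m-|\ell|}$. The first equality in (6) then gives $|\hat g(\ell)|\le e^{m-|\ell|/2}$. Summing over all $\ell$, the two densities differ by at most $e^{-m^2/4}$ everywhere. All the errors together are at most $e^{-m}$ for large $m$. $\square$

### 6.2 Proof of Proposition 7

Suppose an efficient test distinguishes coupled from decoupled observations with advantage at least $n^{-C}$ for infinitely many $n$. We use it to solve LWE.

We first make the secret short, following [ACPS09]. Collect $m$ samples whose vectors $a$ form the rows of an invertible matrix $M$. Let $\bar b$ consist of the corresponding values $pb$, rounded to integers. If the source is LWE with secret $s_*$, then
$$\bar b=Ms_*+s\pmod p,$$
where the entries of $s$ are rounded $\mathcal N(0,m^2)$ variables. So $\|s\|_\infty\le m^2$ with probability $1-o(1)$.

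Replace every later sample $(a,b)$ by $(a',\,b+\langle a',\bar b\rangle/p)$, where $a'=-M^{-\top}a$. This turns LWE samples into LWE samples with secret $s$, and it preserves uniform samples.

For a guess $H\in\{0,\dots,m^5\}$, we build an input for the test in three steps.

1. Apply Lemma 8 to $K$ fresh samples to obtain $(k_j,y_j)$ for $1\le j\le K$.
2. Draw a uniform angle $\psi$, and multiply each $y_j$ by $e(k_j\psi)$.
3. Add the frequency $k_0=1$, with $y_0=\sqrt\gamma\,e(\psi)+z$.

If the source is uniform, then for every $H$ this is a random list with a decoupled observation. If the source is LWE and $H=\|s\|^2$, it is a random list with a coupled observation for the uniform angle $\theta=\psi+t$. For $y_0$ we use the bound $|t|\le p^{-m}$. In both cases the total variation error is $O(Ke^{-m})=n^{-\omega(1)}$.

For each $H$, estimate the acceptance probability to within $n^{-C}/10$ by polynomially many repetitions. Estimate the acceptance probability on decoupled observations to the same accuracy by direct simulation. Declare the source to be LWE if, for some $H$, the two estimates differ by more than $n^{-C}/2$. The answer is correct with probability $1-o(1)$ along our sequence of $n$, which contradicts LWE($m$). $\square$

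## 7 Statistical-to-computational gaps

We now prove the three upper bounds. They use standard methods.

We need one result on spiked matrices [BN11]. If $Y\sim P_x$ and $\lambda>1$, the top eigenvalue tends to $\lambda+1/\lambda$, and all other eigenvalues have modulus at most $2+o(1)$. The unit top eigenvector $v$ satisfies $|x^*v|^2/n\to1-\lambda^{-2}$. These limits, and the random $o(1)$ terms below, are in probability.

### 7.1 Message passing on one frequency

*Proof of Theorem 2(b).* For $\lambda\le1$, output zero. Suppose $\lambda>1$, and write $x$ for the spike of $Y_j$, which has independent uniform phases. We use an orthogonalized form of AMP, analyzed by Gaussian conditioning as in [Bol14].

Let $J$ be a large constant. Split $Y_j$ by adding and subtracting Gaussian noise, as in Section 5. This gives conditionally independent spiked matrices: one matrix $Y$ with parameter $\lambda'\in(1,\lambda)$, and $J$ *reserve* matrices with a small positive parameter.

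The algorithm accesses $Y$ only through products with adaptively chosen orthonormal vectors $v_1,\dots,v_T$, where $T=O(\log^2n)$. Let $Q_t$ be the projection onto the span of $v_1,\dots,v_t$, and put
$$a_t=\frac{x^*v_t}{\sqrt n},\qquad s_t=\sum_{i\le t}|a_i|^2=\frac{\|Q_tx\|^2}n .$$
Given $x$ and the past, the compression of the noise to the orthogonal complement of $v_1,\dots,v_{t-1}$ is GUE. Hence there are independent standard complex Gaussian vectors $z_t$, each independent of $x$ and of the past, such that
$$\sqrt n\,(I-Q_t)Yv_t=(I-Q_t)(\lambda'a_tx+z_t).$$
Define
$$h_t=\lambda'\sum_{i\le t}\bar a_i\Big(\sqrt n\,(I-Q_i)Yv_i+\lambda'a_iQ_ix\Big).$$
Since $\mathbb E\|Q_iz_i\|^2=i$, we have
$$h_t=\lambda'^2s_t\,x+\lambda'\sum_{i\le t}\bar a_iz_i\tag{7}$$
up to an error of norm $o(\sqrt n)$.

If $a=(a_1,\dots,a_t)$ were deterministic, the coordinates of (7) would be independent copies of the channel in Section 3.2, with $\gamma=\lambda'^2s_t$. Apply Hoeffding's inequality on a net of the unit ball of $\mathbb C^t$. Since $\eta$ is Lipschitz and the matrix $(z_1,\dots,z_T)$ has norm $O(\sqrt n)$, the conclusion holds uniformly in $a$:
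$$\frac{x^*\eta(h_t)}n=F(\lambda'^2s_t)+o(1),\qquad\frac{\|\eta(h_t)\|^2}n=F(\lambda'^2s_t)+o(1).\tag{8}$$

We next show how to compute $h_t$. Because $Q_ix=\sqrt n\sum_{l\le i}\bar a_lv_l$, the vector $h_t$ is a function of $a$ and the observed products. For bounded $a$, its Lipschitz constant in $a$ is $\sqrt n\,\mathrm{poly}(T)$. Multiplying $a$ by a phase multiplies $h_t$ by the conjugate phase.

The compression of an unused reserve matrix to $v_1,\dots,v_t$ is a known multiple of $(\bar a_ia_l)_{i,l}$, plus noise of norm $O(\sqrt{T/n})$. If $s_t$ is bounded below, its top eigenpair determines $a$ up to a phase, with error at most $n^{-1/3}$. So we can compute $\eta(h_t)$ up to a global phase and an error of norm $o(\sqrt n)$.

The algorithm has two stages. The first $\lceil\log^2n\rceil$ vectors span the Krylov space of $Y$ generated by a random Gaussian vector. By the spectral gap, this space contains a unit vector within $o(1)$ of the top eigenvector. So $s_t\ge1-\lambda'^{-2}-o(1)$ at the end of this stage.

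The second stage has $J$ rounds. In each round, compute $\hat x\approx\eta(h_t)$ using a new reserve matrix, and choose $v_{t+1}$ so that $\hat x$ lies in the range of $Q_{t+1}$. By (8),
$$s_{t+1}\ge\frac{|x^*\hat x|^2}{n\|\hat x\|^2}=F(\lambda'^2s_t)+o(1).$$
In the last round, output $\hat x\hat x^*$. By (8), its loss is $1-F(\lambda'^2s_t)^2+o(1)$.

By Fact 1 and the instability of zero, the iteration $s\mapsto F(\lambda'^2s)$ converges to $q(\lambda')$ from every positive starting point. Also $q(\lambda')\to q(\lambda)$ as $\lambda'\uparrow\lambda$, because $F$ is continuous and $F(\lambda^2s)>s$ for $0<s<q(\lambda)$. Choose $\lambda'$ close to $\lambda$ and then $J$ large. The loss is bounded, so the resulting bound also holds in expectation. $\square$

### 7.2 Exhaustive search

Let $\Gamma\subset\mathbb T$ be the grid of spacing $L^{-2}$, and write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer. Summing a geometric series gives
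$$D(t):=\frac1L\sum_{k=1}^L\cos2\pi kt\le\frac12\qquad\text{whenever }\|t\|_{\mathbb T}\ge1/L.\tag{9}$$

*Proof of Theorem 2(c).* The tuple $(\sqrt n\,Y_l)_{l=1}^K$ is a standard Gaussian vector with mean
$$\mu(\theta)=\big(\lambda n^{-1/2}\,x^{k_l}(x^{k_l})^*\big)_{l=1}^K .$$
Let $\hat\theta$ be the least squares estimate over $\Gamma^n$. The usual bound for least squares over a finite set, conditionally on the list and $\theta$, is
$$\mathbb E\|\mu(\hat\theta)-\mu(\theta)\|^2\le C\Big(\min_{\theta'\in\Gamma^n}\|\mu(\theta')-\mu(\theta)\|^2+\log|\Gamma^n|\Big)=O\big(KnL^{-2}+n\log L\big).$$
Put $\Delta_{uv}=(\hat\theta_u-\hat\theta_v)-(\theta_u-\theta_v)$. Dividing by $\lambda^2Kn$ gives
$$\mathbb E\,\frac1{n^2}\sum_{u,v}\frac1K\sum_{l=1}^K|e(k_l\Delta_{uv})-1|^2=O\Big(L^{-2}+\frac{\log L}K\Big)=o(1).\tag{10}$$
By symmetry among the channels, the plug-in estimator has $\mathrm{err}_1\to0$.

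The function $K^{-1}\sum_{l=1}^K\cos2\pi k_lt$ is $2\pi L$-Lipschitz in $t$. By Hoeffding's inequality and a union bound over $\Gamma$, it is uniformly within $o(1)$ of $D(t)$. So with high probability, (9) shows that the inner average in (10) is at least $1/2$ whenever $\|\Delta_{uv}\|_{\mathbb T}\ge1/L$. Thus all but a vanishing fraction of pairs have $\|\Delta_{uv}\|_{\mathbb T}<1/L$, and $\mathrm{err}_0\to0$. $\square$

### 7.3 Combining frequencies of polynomial size

The estimator here is a form of the periodogram method of Gao and Zhao [GZ19].

*Proof of Proposition 3.* For $1\le l\le K$, compute the top eigenvector $w^{(l)}$ of $Y_l$. Fix $u\ne v$, and let $\omega_l$ be $w^{(l)}_u\overline{w^{(l)}_v}$ divided by its modulus.

Conjugating $Y_l$ by $\mathrm{diag}(x^{k_l})$ shows that
$$\omega_l=e\big(k_l(\theta_u-\theta_v)\big)\,\xi_l,$$
where the $\xi_l$ are i.i.d. and independent of $\theta$ and the list. The component of the eigenvector orthogonal to the spike has uniform direction, and the squared overlap with the spike tends to $1-\lambda^{-2}$. Hence
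$$\mathbb E\xi_l\to\kappa:=\left|\mathbb E\,\frac{\sqrt{\lambda^2-1}+z}{|\sqrt{\lambda^2-1}+z|}\right|^2>0 .$$
By Hoeffding's inequality, uniformly over $t\in\Gamma$,
$$\frac1K\sum_{l=1}^K\mathrm{Re}\big[\omega_l\,e(-k_lt)\big]=\kappa\,D(\theta_u-\theta_v-t)+o(1).$$
Let $\hat t$ maximize the left side over $\Gamma$. The grid point nearest to $\theta_u-\theta_v$ gives the value $\kappa-o(1)$. So by (9), $\hat t$ is within $1/L$ of $\theta_u-\theta_v$ with high probability.

Output $\hat X_{uv}=e(\hat t)$ and $\hat X_{uu}=1$. This takes time $\mathrm{poly}(n,L)$ and gives $\mathrm{err}_0\to0$. $\square$

## A Optimality of the constant in Theorem 5

**Proposition 9.** *If $\gamma<\lambda^2+2\lambda$, no randomized map sends $\sqrt\gamma x+z$ to within total variation distance $o(1)$ of $P_x$, uniformly over $x$ with $\|x\|^2=n$.*

*Proof.* Suppose such a map exists. Draw $x$ uniformly from the sphere, put $y=\sqrt\gamma x+z$, and let $Y$ be the output. Let $Q$ be the spectral projection of $Y$ onto $I=[-2,-2+\varepsilon]$, and let $\mu_{\rm sc}$ be the semicircle law. Then $\mathrm{rank}(Q)/n\to\mu_{\rm sc}(I)$.

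Given $y$, the vector $x$ is independent of $Y$. Its component orthogonal to $y$ has uniform direction and squared norm $n/(1+\gamma)+o(n)$. Therefore
$$\frac{\|Qx\|^2}n\ge\frac{\mu_{\rm sc}(I)}{1+\gamma}-o(1).$$

Let $\mathcal G(w)=\int(w-t)^{-1}\mu_{\rm sc}(dt)$. Under $P_x$, the Sherman–Morrison formula gives
$$\frac1n\,x^*(w-Y)^{-1}x\to\frac{\mathcal G(w)}{1-\lambda\mathcal G(w)}$$
for nonreal $w$. At $t\in[-2,2]$, the boundary values satisfy $|\mathcal G|=1$ and $\mathrm{Re}\,\mathcal G=t/2$. Stieltjes inversion then gives
$$\frac{\|Qx\|^2}n\to\int_I\frac{\mu_{\rm sc}(dt)}{1+\lambda^2-\lambda t}.$$
At $t=-2$ the denominator is $(1+\lambda)^2$, which exceeds $1+\gamma$. For small $\varepsilon$, this limit contradicts the lower bound above. $\square$
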